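# On Long Sequences, Maximum Likelihood is Harder than Maximum Parsimony under Satisfiability Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum parsimony (MP) and maximum likelihood (ML) are the two main character based criteria for choosing an evolutionary tree. Both are NP-hard, and ML has long been believed to be the harder one. The NP-hardness proofs for ML (Chor and Tuller, 2006; Roch, 2006) do not confirm this belief, since they work by making likelihood imitate parsimony. On $n$ taxa, MP is solved by scoring fewer than $n^n$ trees.

We show that, under hypotheses on satisfiability, no algorithm for ML does this well, even if it only estimates the optimal log likelihood to within $1/10$. Suppose first that the input lists site patterns with multiplicities in binary. Then ML cannot be solved in time $2^{O(n^{2-\varepsilon})}$ times a polynomial unless the Satisfiability Hypothesis of Stearns and Hunt fails, while $2^{O(n^2)}$ times a polynomial suffices. Suppose next that the sequences are written out and have length at most $2^n$. Then time $n^{cn}$, for any $c<5/4$, would give an exponential improvement over exhaustive search for MAX-SAT with polynomially many clauses. Both results hold in the Neyman and Jukes–Cantor models. Both use sequences of superpolynomial length, and neither uses the Exponential Time Hypothesis.

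The proof stores a truth assignment in the topology and in the edge lengths of a single tree.

**Key words:** Maximum likelihood, maximum parsimony, tree reconstruction, exact algorithms, conditional lower bounds.

## 1 Background

Exact reconstruction of evolutionary trees is feasible only for few taxa, even when very long sequences are available. The dependence of the running time on the number $n$ of taxa is therefore the central issue, both for MP (Fitch [9]) and for ML (Felsenstein [8]). There are $(2n-5)!!<n^n$ binary topologies, and Fitch's algorithm scores each one quickly. So MP takes time $n^n$ times a polynomial in the input size. For ML one must also fit $2n-3$ edge lengths, and the likelihood of one topology can have several maxima [21, 2].

MP was shown to be NP-hard in the 1980s [11, 7]. Chor and Tuller [3] and Roch [18] proved the same for ML. Chor and Tuller were motivated by the experience of practitioners that ML is *harder* than MP. Both proofs, however, build on the links found by Tuffley and Steel [22], and use data on which log likelihood is nearly proportional to parsimony. They transfer the difficulty of MP to ML and go no further. More recently, Foroughmand-Araabi and Goliaei [10] showed that fitting edge lengths on a given tree has an approximation scheme, but no fully polynomial one unless RP = NP. This separates the criteria on a fixed tree. It leaves open whether edge lengths add anything substantial to the cost of searching all trees.

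We show that they do, by two reductions.

- **Weighted alignments** (Theorem 5.11). If multiplicities of site patterns are written in binary, 3-SAT on $N$ variables reduces to ML on $O(\sqrt N)$ taxa, in time $2^{O(\sqrt N)}$. Under the Satisfiability Hypothesis [20], the dependence of ML on $n$ cannot be $2^{O(n^{2-\varepsilon})}$, whereas for MP it is $2^{O(n\log n)}$. The exponent 2 is optimal (Theorem 4.4).
- **Explicit sequences** (Theorem 5.12). Fix $0<\gamma\le1$. Time $n^{cn}$ on sequences of length at most $2^{n^\gamma}$ gives time $2^{(c/(1+\gamma/4)+\varepsilon)N}$ for MAX-SAT with $N$ variables and polynomially many clauses. In particular, matching the trivial MP bound on sequences of length at most $2^n$ would solve MAX-SAT in time $2^{(4/5+\varepsilon)N}$.

To our knowledge, these are the first conditional lower bounds for ML that exceed the cost of enumerating all topologies.

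The choice of hypotheses needs a comment. Recent preprints report that the Exponential Time Hypothesis is false [17, 4], and that satisfiability of any fixed clause width takes time $O(2^{\delta N})$ for every $\delta>0$ [23]. The Satisfiability Hypothesis is weaker, and has been proposed as a replacement [15]. For MAX-SAT with an arbitrary polynomial number of clauses of unrestricted width, we know of no algorithm with running time $2^{cN}$ for a fixed $c<1$. The reductions themselves are unconditional.

Several ingredients are borrowed. Padding with constant sites comes from [22, 18]. Moving an optimal tree to a canonical form while bounding the loss is the plan of [3]. Storing $\log n$ bits in the position of one object is standard in superexponential lower bounds [14, 5]. We also use the subcube batch code [12] and clause shortening [19, 6].

## 2 Proof's Overview

The likelihood is forced to prefer trees of one general shape. Some taxa form a fixed *backbone*, which contains many small subtrees called *bins*. The other taxa pair up into cherries, called *riders*, and each rider attaches to a bin of its choice. In this way nearly every taxon can store almost $\log_2 n$ bits.

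If the two leaves of a rider have different states at a site, their effects cancel, and the site cannot tell where the rider is. If they have equal states, the rider acts as a single leaf. A site can therefore examine a few chosen riders and ignore the rest.

A rider also has a position along the edge to which it attaches. We couple the riders in pairs. The contribution of a pair to the log likelihood is close to a self-similar function of the two positions, which has $D$ well separated maxima of equal height. Thus four taxa store another $\log_2 D$ bits, *whichever bins they chose*. The price is a sequence length whose logarithm is roughly proportional to $D$. Taking $D$ close to $n$ gives the constant $5/4$. Taking $D$ exponential in $n$ gives the exponent $n^2$.

Finally, a few sites test conjunctions of stored values. Each test that is passed adds $\ln2$ to the log likelihood.

The main work is to show that no other tree does better. The sites come in five classes of rapidly decreasing weight. Each of the first four fixes one more feature of an optimal tree, and the total loss from rounding is $o(1)$.

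## 3 Model, Definitions and Notations

We use Neyman's two state model [16]. Trees are unrooted and have $n$ labelled leaves. Each edge has a change probability $p_e\in[0,1/2]$, with *odds* $o_e=p_e/(1-p_e)\in[0,1]$. Since $p_e=0$ is allowed, we may assume that all internal nodes have degree three.

An *alignment* has $k$ sites, of which $w_x$ show the pattern $x\in\{0,1\}^n$. It is *explicit* if it is given as $n$ strings. It is *weighted* if it is given as a list of pairs $(x,w_x)$, with $w_x$ in binary. An *extension* of $x$ assigns states to the internal nodes. Put

$$Z(x)=\sum_{\text{extensions of }x}\ \prod_{e\text{ has a change}}o_e .$$

Omitting the root factor $2^{-k}$, as in [3], the log likelihood is

$$\ell=\sum_x w_x\ln Z(x)-k\sum_e\ln(1+o_e).\tag{1}$$

Let $\ell_{\max}$ be its maximum over all trees and odds.

The *vector* $(Z_0,Z_1)$ of a rooted subtree holds the same sums for that subtree, with the root state fixed to 0 or 1. An edge of odds $o$ turns it into $(Z_0+oZ_1,\ Z_1+oZ_0)$. Vectors arriving at a node multiply entrywise.

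**Problem 3.1** *Maximum likelihood (ML).*
**Input:** An alignment.
**Task:** Output a number within $1/10$ of $\ell_{\max}$.

Finding an optimal tree solves this problem, and so does binary search with the decision problem of [3]. Our lower bounds apply to those versions too.

**Hypothesis 3.2** *(Satisfiability Hypothesis [20])* For no $\varepsilon>0$ can satisfiability of CNF formulas of length $L$ be decided in time $2^{O(L^{1-\varepsilon})}$.

**Hypothesis 3.3** *(MAX-SAT hypothesis)* For every $\varepsilon>0$ there is an $a$ such that MAX-SAT with $N$ variables and at most $N^a$ clauses, of any width, cannot be solved in time $O(2^{(1-\varepsilon)N})$.

Both reductions pass through the following problem.

**Definition 3.4** *(Placement)* Let $G\ge3$, $D\ge2$ and $s,B\ge1$. There are $G$ *groups*. Each group has two *families*, and each family has two *pools* of $s$ *names*. A *configuration* consists of:

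1. a bin number $\beta(c)\in[B]$ for every name $c$, such that the two pools of a family use each number equally often;
2. a *level* $h(g,i)\in[D]$ for every group $g$ and every $i\in[s]$.

The *atoms* of group $g$ are the statements "$\beta(c)=j$" for its names $c$, and "$h(g,i)\ge t$" for $2\le t\le D$. A *test* is a conjunction of atoms and negated atoms, at most one from each group. An instance is a list of $Q\ge1$ tests, with repetitions allowed. Its *value* is the largest number of tests passed by one configuration.

## 4 Properties of Maximum Likelihood Trees

### 4.1 General Properties

**Lemma 4.1** *Let $\omega=\sum_e o_e$.*

1. *$Z(x)\le\prod_e(1+o_e)$. If $\omega\le1$, the terms of $Z(x)$ with at least $j\ge1$ changes sum to at most $2\omega^j$.*
2. *$Z(x)$ is nondecreasing in each $o_e$. Multiplying the odds by factors in $[e^{-\delta},e^{\delta}]$ changes $\ln Z(x)$ by at most $2n\delta$.*
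3. *A constant site has likelihood at most $1-p_e$, for every edge $e$.*

**Proof.** Different extensions have different sets of changed edges. This gives (1) and (2). The likelihood of a constant site is the probability that all leaves agree. Two leaves separated by $e$ disagree with probability at least $p_e$. ■

**Lemma 4.2** *Deleting a subtree with vector $(a,a)$, together with the edge $e$ above it, divides $Z(x)$ by $a(1+o_e)$. Replacing a path through degree two nodes by one edge, whose odds are the sum $\omega'$ of the odds on the path, multiplies $Z(x)$ by a factor in $[e^{-\omega'},1]$.*

**Proof.** The first claim is the edge rule for vectors. For the second, the product of the edge matrices along the path has diagonal entries in $[1,\cosh\omega']$ and off-diagonal entries in $[\omega',\sinh\omega']$. ■

**Lemma 4.3** *For $W>0$ and $\mu\ge0$,*

$$W\ln\mu-\mu\le W\ln W-W-(\sqrt\mu-\sqrt W)^2 .$$

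**Proof.** Apply $\ln t\le2(\sqrt t-1)$ to $t=\mu/W$. ■

The next bound is a routine use of real algebraic geometry. We include it to show that Theorem 5.11 is tight.

**Theorem 4.4** *ML on weighted alignments can be solved in time $2^{O(n^2)}$ times a polynomial in the input size.*

**Proof.** Enumerate the topologies and the faces of the cube of odds. In the relative interior of a face, consider the points where $\ell$ is finite and its derivatives along the face vanish. After clearing denominators, this set is defined by $2^{O(n)}$ polynomials of degree $2^{O(n)}$ in fewer than $2n$ variables. Its components are connected by piecewise smooth paths, so $\ell$ is constant on each. Some such component attains $\ell_{\max}$.

For a set defined by $m$ integer polynomials of degree $d$ in $v$ variables, an algebraic point in every component can be computed in time $(md)^{O(v)}$ times a polynomial in the coefficient length [1, Ch. 13]. Round each coordinate of each point upward, by at most $1/(100nk)$, to a rational in $[0,1]$ of $O(\log(nk))$ bits. By (1) and Lemma 4.1(2), this lowers $\ell$ by at most $1/50$. Evaluate $\ell$ at the rounded points to within $1/50$, and return the largest value. ■

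### 4.2 A Function with Many Equal Maxima

For an integer $R\ge2$ and $z\ge0$, define

$$S(z)=\sum_{j\in\mathbb Z}R^{\lfloor j/2\rfloor}\ln\Bigl(1+\frac{z^2}{R^j}\Bigr),\qquad K=\frac12\sup_{z>0}\frac{S(z)}z,\qquad \Psi(z)=S(z)-2Kz .$$

**Lemma 4.5** *For all large $R$ we have $0.4<K<0.5$, and the following hold.*

1. *$\Psi\le0$, and there is a $z_*\in[1,4]$ with $\Psi(z_*R^i)=0$ for all integers $i$.*
2. *If $\log_Rz$ is at distance at least $1/4$ from every integer, then $\Psi(z)\le-Kz$.*
3. *For $z\le4R^D$, the terms of $S(z)$ with $j\notin[0,4D+2]$ sum to $O(D\ln R/R)$.*
4. *$K$ can be computed to $t$ bits in time polynomial in $t$ and $\log R$.*

**Proof.** Shifting $j$ by two gives $S(Rz)=RS(z)$. So it suffices to study $S(z)/z$ on $[R^{-1/2},R^{1/2}]$. There, a term with $j\ge1$ contributes at most $R^{1/2-\lceil j/2\rceil}$. A term with $j\le-1$ contributes at most $R^{1/2+\lfloor j/2\rfloor}(2-j)\ln R$. Hence

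$$\frac{S(z)}z=\frac{\ln(1+z^2)}z+O(R^{-1/2}\ln R).$$

The main term has maximum $0.804\ldots$, and is below $0.71$ outside $[1,4]$. It is $o(1)$ outside $(R^{-1/4},R^{1/4})$. This proves the bounds on $K$, and (1) and (2).

In (3), the terms with $j<0$ sum to $O(D\ln R/R)$. Those with $j>4D+2$ sum to at most $\sum_j z^2R^{-j/2}=O(R^{-3/2})$.

For (4), $O(t)$ terms of $S$ suffice on $[1,4]$. Each, divided by $z$, is analytic in the disc $|z-5/2|<5/2$. So a Taylor polynomial of degree $O(t+\log R)$ approximates $S(z)/z$ well enough on $[1,4]$. It can be maximized by root isolation. ■

## 5 Hardness of Maximum Likelihood

**Theorem 5.1** *From a placement instance one can construct a weighted alignment and a rational number $L_0$ such that*

$$n=G\,(4s+8B+O(\log D)),\qquad \log k=O(D\log(nDQ)),$$

$$\bigl|\ell_{\max}-L_0-(\text{value})\cdot\ln2\bigr|\le1/10 .$$

*The construction takes time polynomial in $n$, $D$ and $Q$.*

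Since $1/5<(\ln2)/2$, solving ML on this alignment determines the value. We prove the theorem in Sections 5.1–5.3.

### 5.1 Reduction and Proof Outline

**Parameters.** Let $I=\lceil\log_2(20D+31)\rceil$ and $n=G(4s+8B+4I+2)$. Let $R=C(nDQ)^{10}$, where $C$ is a large absolute integer constant. Put

$$M=R^{2D+3},\quad V=M^{20},\quad X=M^{100},\quad Y=M^{400},\quad k=M^{1000}.$$

Let $U$ be an integer within 1 of $KM^5$. The *length* of an edge is $\lambda_e=ko_e$. We write $\theta=V/k$ and $\pi=X/k$.

In Sections 5.1–5.3, constants in $O(\cdot)$ are absolute, and $o(1)$ is bounded by a function of $R$ that tends to zero. The symbol "const" denotes a quantity that depends on the instance but not on the tree.

**Taxa.** Every name is a taxon. The other taxa are the leaves of a binary tree $T_0$, the *backbone*.

A *module* is a rooted tree $((u,v),(u',v'))$. Its *centre* is the parent of $u$ and $v$. Each family has $B$ modules, called its *bins*. Each group also has $I$ *reference* modules, numbered $0,\dots,I-1$.

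Join the modules of group $g$ by any rooted binary tree, to get $C_g$. Add two leaves $1_g$ and $0_g$ to form $((C_g,1_g),0_g)$. Join these $G$ trees by any unrooted binary tree. This is $T_0$.

Every edge $e$ of $T_0$ has *nominal length* $V_e=V$, except that the edge to $u$ in reference module $i$ has nominal length $VR^{2^i}$. Thus $V_e\le M^{30}$.

**Idle and called families.** At a site, a family is *idle* if one of its pools is all 0 and the other is all 1. To *call* a name $c$ with state $\alpha$, give $\alpha$ to $c$ and to the whole other pool of its family, and give $1-\alpha$ to the rest of the pool of $c$. In classes 3–5 below, families with no called name are idle.

**Probes.** A module is *open* if $(u,v,u',v')=(1,0,1,0)$, and *closed* if $(u,v,u',v')=(1,1,0,0)$. A *probe* assigns states to the names and modules of one group. There are three kinds.

- The *bin probe* $(c,j)$ calls $c$ with state 1. It opens bin $j$ of the family of $c$ and reference module 0, and closes all other modules.
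- The *level probe* $(i,j)$, for $i\in[s]$ and $0\le j\le4D+2$, calls with state 1 the $i$-th name of the first pool in each of the two families. It opens all bins. It opens the reference modules given by the binary digits of $20D+30-j$, and closes the others.
- The *blank probe* calls no name and gives state 1 to all leaves of all modules.

The *complement* of a probe exchanges 0 and 1. A *probe site* has one probe or complemented probe in each group, state 1 at every $1_g$, and state 0 at every $0_g$.

The atom "$\beta(c)=j$" is represented by the bin probe $(c,j)$. The atom "$h(g,i)\ge t$" is represented by the complement of the level probe $(i,2t-1)$. Negation is represented by complementing. A test thus gives a probe site, with blank probes in the groups it does not mention. A *filler* is a probe site with complemented blank probes in all groups but one.

**Sites.**

1. For every name, take $Y$ copies of the pattern that is 1 exactly at that name.
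2. For every two names from opposite pools of a family, take $X$ copies of the pattern that is 1 exactly at those two.
3. For every edge $e$ of $T_0$, take $V_e$ copies of a pattern that gives the backbone taxa state 1 on one side of $e$ and state 0 on the other.
4. For every name $c$ in a first pool and every bin of its family, take $U$ copies of each of three patterns. The backbone taxa in state 1 are respectively $\{u,v\}$, $\{u\}$ and $\{v\}$ of that bin. The name $c$ is called with state 1, 0 and 0, respectively.
5. Take one probe site for each test. Add fillers until each bin probe occurs exactly $Q$ times and each level probe $(i,j)$ exactly $R^{\lfloor j/2\rfloor}$ times, counting complemented occurrences. This is possible because tests use only $j\ge3$, and $R\ge Q$.

Add constant sites until there are $k$ sites in all.

A *rider* is a cherry whose leaves come from the two pools of a family. Its *stem* is the third edge at its internal node.

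**Definition 5.2** *(Canonical trees)* Given a configuration, match the two pools of each family so that matched names have equal bin numbers. Make each matched pair a rider, with leaf edges of length $Y$ and a stem of length $X$. Give $T_0$ its nominal lengths. Suppose a rider of group $g$ contains the $i$-th name $c$ of a first pool. Attach its stem to the edge leading to $u$ in bin $\beta(c)$ of its family, at distance $Vz_*R^{h(g,i)}/M^5$ from the centre. Coinciding attachment points are separated by edges of length zero.

Section 5.2 shows that an optimal tree is almost of this form. Section 5.3 computes the likelihood of such trees.

### 5.2 From ML to Canonical Trees

Call a tree *short* if its total length is at most $M^{403}$. Call it *near-optimal* if it is short and $\ell\ge\ell_{\max}-o(1)$. Let $E_i$ be the sum of $\ln Z(x)$ over the sites of classes $i,\dots,5$. The number of these sites, multiplied by $n\ln k$, is at most $\Delta_i$, where

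$$\Delta_1=M^{401},\quad\Delta_2=M^{101},\quad\Delta_3=M^{31},\quad\Delta_4=M^6,\quad\Delta_5=M/R .$$

We use three facts repeatedly.

- On a short tree, $E_i\le o(1)$, by Lemma 4.1(1).
- On a canonical tree, $E_i\ge-\Delta_i$. Indeed, all leaf edges have length at least 1, so $Z(x)\ge k^{-n}$.
- Multiplying lengths by factors $1+O(\delta)$, for small $\delta$, changes $E_i$ by $O(\delta\Delta_i)$, by Lemma 4.1(2).

**Lemma 5.3** *On every short tree, $\ell=E_1-\sum_e\lambda_e+o(1)$. An ML tree has total length at most $M^{402}$.*

**Proof.** On a short tree, $k\omega^2=o(1)$. A constant pattern has no extension with exactly one change, so it has $Z=1+O(\omega^2)$. Also $k\sum_e\ln(1+o_e)=\sum_e\lambda_e+O(k\omega^2)$. This proves the formula.

A canonical tree has total length at most $M^{401}$, so $\ell_{\max}\ge-3M^{401}$. At least half of the sites are constant, and no site has likelihood above 1. By Lemma 4.1(3), every tree has $\ell\le-kp_e/2$ for every $e$. So each edge of an ML tree has length at most $12M^{401}$. ■

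**Lemma 5.4** *There is a near-optimal tree in which every name belongs to a rider, all leaf edges of riders have length $Y$, all stems have length $X$, and the other edges have total length $O(M^{31})$.*

**Proof.** Start with an ML tree. For a name $c$, let $\mu_c=kZ(x)$, where $x$ is its class 1 pattern. By Lemma 4.1(1), $\mu_c$ is the length of the leaf edge of $c$ plus $O(M^{-194})$. Let $\Lambda_1$ be the total length of the edges that are not leaf edges of names. Every short tree satisfies

$$\ell=\text{const}+\sum_c(Y\ln\mu_c-\mu_c)-\Lambda_1+E_2+o(1).$$

A canonical tree maximizes the sum up to $o(1)$, and has $\Lambda_1\le\Delta_2$ and $E_2\ge-\Delta_2$. Comparing with it and using Lemma 4.3, we get $\Lambda_1=O(M^{101})$ and $\mu_c=Y(1+O(M^{-149}))$. Set the leaf edges of all names to length $Y$. The sum is then maximal up to $o(1)$, and $E_2$ changes by $o(1)$.

Now take the class 2 pattern $x$ of two names $c,c'$. Let $\lambda_{cc'}$ be the stem length if they form a rider, and 0 otherwise. Put $\eta=Y^2/k=M^{-200}$. Extensions with one change contribute $\lambda_{cc'}/k$. Changing the two leaf edges contributes $\eta/k$. Any other extension with two changes uses an edge counted in $\Lambda_1$. So the remaining terms total $O(\omega\Lambda_1/k+\omega^3)$, and

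$$kZ(x)=(\lambda_{cc'}+\eta)\bigl(1+O(M^{-290})\bigr).$$

Write $\mu_f$ for $\eta$ plus the stem length of rider $f$. Let $\Lambda_2$ be $\Lambda_1$ minus the total stem length. Then

$$\ell=\text{const}+\sum_{\text{riders }f}\bigl(X\ln(\mu_f/\eta)-\mu_f\bigr)-\Lambda_2+E_3+o(1).$$

Each summand is at most $X\ln(X/\eta)-X$, a number larger than $X$. A canonical tree has the largest possible number of riders and attains this bound for each, up to a total error $o(1)$. It also has $\Lambda_2\le\Delta_3$ and $E_3\ge-\Delta_3$.

Since $X$ is far larger than $\Delta_3$, every name in our tree belongs to a rider. Lemma 4.3 gives $\Lambda_2=O(M^{31})$ and $\mu_f=X(1+O(M^{-34}))$. Set all stems to length $X$. This changes $E_3$ by $o(1)$, so the tree remains near-optimal. ■

Consider a site of class 3, 4 or 5 on such a tree. A rider with no called name has leaves in opposite states, so its vector is $(Y/k)(1,1)$. A rider called with state 1 sends the vector $(\pi+(Y/k)^2,\ 1+\pi(Y/k)^2)$ through its stem. This is $(\pi,1)$ up to factors $1+O(M^{-300})$. State 0 is symmetric. Lemma 4.2 therefore gives

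$$Z(x)=\text{const}\cdot Z'(x)\bigl(1+O(M^{-290})\bigr),\tag{2}$$

where the constant may depend on $x$. Here $Z'$ is computed on the subtree spanned by the backbone taxa and the called riders. Each called rider is replaced by a single leaf at its internal node, and lengths add along paths.

**Lemma 5.5** *The tree of Lemma 5.4 can be chosen so that the backbone taxa span a subdivision of $T_0$ with the nominal lengths. The edges outside this subdivision, other than stems and leaf edges of riders, have total length $\Lambda=O(M^6)$.*

**Proof.** Let $T'$ be the tree induced on the backbone taxa. For an edge $e$ of $T_0$, let $\mu_e=kZ'(x)$, where $x$ is its class 3 pattern. Up to $O(M^{62}/k)$, this is the length of the edge of $T'$ with the same split, or 0 if there is none. By (2),

$$\ell=\text{const}+\sum_e(V_e\ln\mu_e-\mu_e)-\Lambda+E_4+o(1),$$

where $\Lambda\ge0$ is the part of $\Lambda_2$ not lying on those edges of $T'$. A canonical tree maximizes the sum up to $o(1)$, and has $\Lambda=0$ and $E_4\ge-M^6$.

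Hence $\Lambda=O(M^6)$ and $\mu_e=V_e(1+O(M^{-7}))$. So $T'$ has every split of $T_0$, and $T'=T_0$. Rescale each path to its nominal length. This changes $E_4$ by $O(1/M)$. ■

The path from a rider $f$ to the backbone now has length $X+O(M^6)$. It ends at a point on an edge of $T_0$, the *foot* of $f$. If that edge meets the centre of a bin of the family of $f$, let $V\tau_f$ be the distance from the foot to that centre. Otherwise put $\tau_f=1$.

Call a tree *almost canonical* if it has the structure described in Lemmas 5.4 and 5.5, and $\tau_f\le M^{-4}$ for all $f$. Canonical trees are almost canonical.

**Lemma 5.6** *The tree of Lemma 5.5 is almost canonical. Every almost canonical tree satisfies*

$$\ell=\text{const}-\Lambda-KM^5\sum_f\tau_f+E_5+o(1).\tag{3}$$

**Proof.** Take a class 4 site that calls the rider $f$. Its backbone pattern is the split of an edge $e$ of length $V$. Let $\varphi$ be the fraction of $e$ on which a single change explains the site, including the state of $f$. A change on the rest of $e$ needs a second change on the path to $f$. Terms with two or more backbone changes total $O(M^{62}/k^2)$. Therefore

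$$Z'(x)=\theta\bigl(\varphi+\pi(1-\varphi)\bigr)\bigl(1+O(M^{-50})\bigr).$$

Consider the three patterns of one bin. If the foot is not on an edge at its centre, they have $\varphi=0,1,1$. Otherwise one of them has $\varphi=1-\tau_f$ and the other two have $\varphi=1$. In every case, the sites calling $f$ contribute

$$\text{const}+U(B-1)\ln\pi+U\ln\bigl(1-(1-\pi)\tau_f\bigr)+O(M^{-40}).$$

Thus

$$\ell=\text{const}-\Lambda+U\sum_f\ln\bigl(1-(1-\pi)\tau_f\bigr)+E_5+o(1).$$

On a canonical tree, the terms after the constant total at least $-O(M/R)$. So our tree has $U\tau_f=O(M/R)$, which gives $\tau_f\le M^{-4}$. For such $\tau_f$, we have $U\ln(1-(1-\pi)\tau_f)=-KM^5\tau_f+O(M^{-3})$. This proves (3). ■

### 5.3 Validity of the Reduction

Fix an almost canonical tree. For a name $c$, let $\beta(c)$ be the bin that contains the foot of its rider. Since riders match the two pools, $\beta$ satisfies the condition in Definition 3.4. Put $\tau_f^+=\tau_f$ if the foot of $f$ is on the edge to $u$, and $\tau_f^+=0$ otherwise.

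The level probes $(i,j)$ of group $g$ call two riders $f,f'$. Define

$$z_{g,i}=M^5\sqrt{\tau_f^+\tau_{f'}^+}.$$

Every rider belongs to exactly one such pair. Give each probe a *ratio* $r$:

| Probe | Ratio $r$ |
|---|---|
| bin probe $(c,j)$ with $\beta(c)\ne j$ | $R$ |
| bin probe $(c,j)$ with $\beta(c)=j$, where $c$ is in rider $f$ | $R\tau_f^+$ |
| level probe $(i,j)$ of group $g$ | $z_{g,i}^2/R^j$ |
| blank probe | $0$ |

The *reading* of a probe is $y=1/(1+r)$. Its complement has the same ratio, and has reading $y=r/(1+r)$.

**Lemma 5.7** *A probe site $x$ with ratios $r_g$ and readings $y_g$ satisfies*

$$\ln Z(x)=\text{const}+\sum_g\ln(1+r_g)+\ln\Bigl(1+\prod_gy_g\Bigr)+O(n^2M^{-4}),$$

*where the constant may depend on $x$.*

**Proof.** We compute $Z'$ in (2). The called riders come from different families. Their feet therefore lie in different modules, and their paths to the backbone are disjoint. First take an uncomplemented probe. Each entry in the next two paragraphs is correct up to a factor $1+O(M^{-4})$.

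In a closed module the two cherries send $(\theta,1)$ and $(1,\theta)$, so its vector is $\theta(1,1)$. A called rider agrees with $u$ and $v$, and changes an entry only by a factor $1+O(\tau_f+\theta)$. An open bin without a called rider has vector $\theta^2(1,1)$. Open reference module $i$ has vector $\theta^2(R^{2^i},1)$.

Now let an open bin contain a called rider $f$.

- If the foot is on the edge to $u$, the vector at the centre is $\theta(\tau_f+O(\pi),1)$.
- If it is on the edge to $v$, that vector is $\theta(O(\pi),1)$.
- If it is above the centre, the vector at the foot is $\theta(\pi,1)$.

The other cherry sends $\theta(1,1)$. So in all three cases the module has vector $\theta^2(\tau_f^++O(\pi),1)$.

Going up through $C_g$, these vectors multiply, and each edge adds $\theta$ times one entry to the other. The product of the quotients $Z_0/Z_1$ over any set of modules is $O(M^{10})$. So all additive errors together change the final quotient by $O(n\pi M^{10})$.

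The main terms of the quotients multiply to the ratio $r$ in the table. For a level probe, this uses $R^{20D+30-j}=M^{10}/R^j$. Hence $C_g$ has vector $\kappa(r,1)$, with error $O(nM^{-4})\kappa(1+r)$ in each entry. Here $\kappa$ is a power of $\theta$ that depends only on the probe. Complementing swaps the entries. In either case the vector is $\kappa(1+r)(1-y,\ y)$, up to the same error.

Next pass $(1-y,y)$ through an edge, multiply by the vector $(\theta,1)$ from the leaf $1_g$, and pass through another edge. The result is $(\theta+\theta^2,\ y+O(\theta))$. Multiplying by the vector $(1,\theta)$ from $0_g$ gives $\theta(1+\theta,\ y+O(\theta))$. Joining the groups and summing over the state of one node gives

$$Z'(x)=\prod_g\bigl(\theta\kappa_g(1+r_g)\bigr)\cdot\Bigl(1+\prod_gy_g+O(n^2M^{-4})\Bigr).\qquad■$$

**Lemma 5.8** *There is a constant $L$ such that every almost canonical tree satisfies*

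$$\ell=L-\Lambda+\sum_{g,i}\Phi_{g,i}+\sum_{\text{tests}}\ln\Bigl(1+\prod_gy_g\Bigr)+o(1),\tag{4}$$

*where, for the riders $f,f'$ of the pair $(g,i)$,*

$$\Phi_{g,i}=\sum_{j=0}^{4D+2}R^{\lfloor j/2\rfloor}\ln\Bigl(1+\frac{z_{g,i}^2}{R^j}\Bigr)-KM^5(\tau_f+\tau_{f'}).$$

**Proof.** Insert Lemma 5.7 into (3). There are fewer than $M$ probe sites, so the errors total $o(1)$. A filler has $\prod_gy_g=0$. The terms $\ln(1+r)$ from the bin probes of one name total $Q(B-1)\ln(1+R)+O(QRM^{-4})$, whichever bin it chose. Those from level probes give the sums in $\Phi_{g,i}$. ■

**Proof of Theorem 5.1.** We first record when readings are accurate. Let $z=z_{g,i}$. If $z\le R^{5/4}$, put $h(g,i)=1$. If $|\log_Rz-m|<1/4$ for an integer $m\ge2$, put $h(g,i)=\min(m,D)$. In these two cases, for $2\le t\le D$, the ratio $z^2/R^{2t-1}$ is at least $R^{1/2}$ when $h(g,i)\ge t$, and at most $R^{-1/2}$ otherwise.

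Suppose one of the two cases holds for every pair. Then every reading in a test is within $R^{-1/2}$ of the truth value it represents. For bin probes this is immediate from the table. Since $QGR^{-1/2}=o(1)$,

$$\sum_{\text{tests}}\ln\Bigl(1+\prod_gy_g\Bigr)=\ln2\cdot\#\{\text{tests passed by }(\beta,h)\}+o(1).\tag{5}$$

For the lower bound, take the canonical tree of a best configuration. It has $\Lambda=0$, and $M^5\tau_f=M^5\tau_{f'}=z_{g,i}=z_*R^{h(g,i)}$ for each pair. By Lemma 4.5(1) and (3), $\sum\Phi_{g,i}=o(1)$. So (4) and (5) give

$$\ell_{\max}\ge L+(\text{value})\cdot\ln2-o(1).$$

For the upper bound, take the near-optimal almost canonical tree of Lemma 5.6. The inequality of arithmetic and geometric means gives $\Phi_{g,i}\le\Psi(z_{g,i})\le0$. The tests contribute at most $Q\ln2$, and $\ell\ge L-o(1)$. Hence $\Psi(z_{g,i})\ge-Q$ for every pair.

By Lemma 4.5(2), a pair outside the two cases above would have $\Psi(z_{g,i})\le-KR^{5/4}<-Q$. So (5) applies, and

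$$\ell_{\max}\le L+(\text{value})\cdot\ln2+o(1).$$

It remains to compute $L$. Take a canonical tree and move every foot to distance zero from its centre. The resulting tree is almost canonical and has rational odds. It has $\Lambda=0$ and all $\Phi_{g,i}=0$, and it satisfies (5) with all levels equal to 1. Evaluating its log likelihood and subtracting the contribution of the tests gives $L_0=L+o(1)$.

All multiplicities have $O(D\log R)$ bits, and $U$ is computed by Lemma 4.5(4). So the construction takes polynomial time. For large $C$, the total error is below $1/10$. ■

### 5.4 From Satisfiability to Placement

A test reads at most one value per group, while a clause may involve any variables. The following code resolves this mismatch.

Let $a\ge2$ and $e\ge0$. Consider arrays of bits $A(\nu,i)$ with $\nu\in\{0,\dots,a\}^e$ and $i\in[W]$. The entries with a given $\nu$ form a *bucket*. A *check* fixes $i$ and all coordinates of $\nu$ but one, and requires these $a+1$ entries to have even sum. A *codeword* satisfies all checks. The $a^eW$ entries with $\nu\in[a]^e$ can be chosen freely, and they determine the codeword.

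**Lemma 5.9** *[12] For any list of at most $2^e$ entries, one can find a set of entries, at most one per bucket, that determines them on every codeword.*

**Proof.** Use induction on $e$. The case $e=0$ is trivial. Fixing the first coordinate of $\nu$ gives $a+1$ slices, each a codeword of dimension $e-1$. Divide the list into pairs, with perhaps one entry left over. If both entries of a pair lie in the same slice, replace one of them by the other $a$ entries of its check in the first direction. Each slice now receives at most $2^{e-1}$ requests, and the induction hypothesis applies. ■

**Lemma 5.10** *Consider a MAX-SAT instance with $N$ variables and $m$ clauses of width at most $2^e$, where $e\ge1$. Let $a\ge2$, $b\ge0$, $d\ge1$ and $s_0$ satisfy $a^es_0(4b+d)\ge N$. Its optimum can be computed from the values of at most $2\max(s_0,B)$ placement instances with*

$$G=(a+1)^e,\quad B=2^b,\quad D=2^d,\quad s=s_0+\bigl\lceil2\sqrt{Gs_0B}\bigr\rceil .$$

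*The number of tests and the construction time are polynomial in $m$, $s$ and $(4\max(B,D))^G$.*

*If $b=0$, one instance suffices. Its tests mention only levels, and we may instead take $s=s_0$ and any $B$.*

**Proof.** Each group stores one bucket of $W=s_0(4b+d)$ bits. Its first $s_0$ levels store $d$ bits each. In each pool, $s_0$ *live* names store $b$ bits each, and the other names are spare.

Index the live names of a pool by distinct elements of the smallest binary field with at least $\max(s_0,B)$ elements. We make one instance for each field element $\xi$. In it, the bits stored by $c$ are those of $\beta(c)$, added modulo 2 to the first $b$ bits of $\xi c$.

*Every array is stored by some configuration, for some $\xi$.* The array and $\xi$ determine the bins of the live names. For random $\xi$, two live names of a pool get the same bin with probability $1/B$. If $n_j$ of them get bin $j$, then $\mathbb E\sum_j(n_j-s_0/B)^2\le s_0$. Sum over the $4G$ pools and apply the Cauchy–Schwarz inequality. For some $\xi$, every pool has

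$$\sum_j|n_j-s_0/B|\le2\sqrt{Gs_0B}.$$

The spare names then suffice to equalize the counts in the two pools of each family.

*The objective.* Identify the variables with free entries of the array. By Lemma 5.9, each clause agrees on codewords with a 0/1 function that reads at most one bin number or level from each group. Each check is such a function too. Add up the clause functions and $m+1$ copies of each check function. One failed check outweighs all the clauses. So the maximum of this sum, over all configurations and all $\xi$, is a known constant plus the MAX-SAT optimum.

*Conversion to tests.* Write each function as a sum of indicators of tuples of values, and substitute $[h=t]=[h\ge t]-[h\ge t+1]$. This gives a signed sum of at most $(2\max(B,D))^G$ conjunctions. The $2^j$ conjunctions obtained by negating subsets of $j$ atoms sum to 1. So, up to a constant, a conjunction with a minus sign can be replaced by the other $2^j-1$. ■

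**Theorem 5.11** *Under the Satisfiability Hypothesis, for no $\varepsilon>0$ can ML on weighted alignments be solved in time $2^{O(n^{2-\varepsilon})}$ times a polynomial in the input size. The same holds if a topology is given and only its edge lengths are optimized.*

**Proof.** We may assume $\varepsilon\le1$. A CNF formula of length $L$ reduces to a 3-CNF formula with $N=O(L)$ variables and $O(L)$ clauses. Apply Lemma 5.10 with $a=e=2$, $b=0$ and $d=s=B=\lceil\sqrt N\rceil$. Then $G=9$, and $D$ and $Q$ are $2^{O(\sqrt N)}$.

Theorem 5.1 gives, in time $2^{O(\sqrt N)}$, an alignment with $n=O(\sqrt N)$. The assumed algorithm would then decide satisfiability in time $2^{O(L^{1-\varepsilon/2})}$.

For the last claim, note that the tests ignore bins. We may therefore match the $i$-th names of the two pools and put their rider in bin $i$. The canonical topology is then the same for all choices of levels. So the estimate of Theorem 5.1 also holds for the optimum on this one topology. ■

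**Theorem 5.12** *Fix $0<\gamma\le1$ and $c>0$. Suppose ML on explicit alignments with $k\le2^{n^\gamma}$ can be solved in time $O(n^{cn})$. Then, for every $\varepsilon>0$, MAX-SAT with $N$ variables and polynomially many clauses can be solved in time*

$$O\bigl(2^{(c/(1+\gamma/4)+\varepsilon)N}\bigr).$$

*In particular, Hypothesis 3.3 implies $c\ge1+\gamma/4$.*

**Proof.** Let $a=\lceil\log_2N\rceil$, $e=\lceil2\log_2a\rceil$ and $q=2^e$.

We first shorten the clauses, as in [19, 6]. Given a clause with more than $q$ distinct variables, branch in two ways: keep only its first $q$ literals, or set those literals to false. Neither branch raises the optimum, and at least one preserves it. A path has at most $m$ steps of the first kind and $N/q$ of the second. So we obtain at most $(m+1)^{N/q}=2^{o(N)}$ instances of width at most $q$.

Fix a small $\delta>0$. Apply Lemma 5.10 to each instance, with

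$$b=\lfloor(1-\delta)\log_2N\rfloor,\qquad d=\lfloor(1-\delta)\gamma\log_2N\rfloor,\qquad s_0=\Bigl\lceil\frac N{a^e(4b+d)}\Bigr\rceil .$$

Here $G=(1+o(1))a^e=N^{o(1)}$ and $s_0=N^{1-o(1)}$. Thus $B$, $\log D$ and $\sqrt{Gs_0B}$ are all $o(s_0)$. Theorem 5.1 gives alignments with

$$n=(4+o(1))Gs_0=\frac{(1+o(1))\,N}{(1-\delta)(1+\gamma/4)\log_2N}.$$

Also $\log Q=N^{o(1)}$, so $\log_2k\le N^{(1-\delta)\gamma+o(1)}\le n^\gamma$ for large $N$. Each alignment can therefore be written out in time $2^{o(N)}$, and the assumed algorithm applies to it. The total time is $2^{cn\log_2n+o(N)}$. Taking $\delta$ small enough completes the proof. ■

On the same inputs, MP is solved in time $n^{(1+o(1))n}$. These inputs have size at most $n2^n=n^{o(n)}$, so the gap does not come from the time needed to read them.

### 5.5 Other Substitution Models

Theorems 5.11 and 5.12 also hold in the symmetric model on any fixed number $r$ of states, including the Jukes–Cantor model [13]. Here $p_e\le(r-1)/r$, and we put $o_e=p_e/((r-1)(1-p_e))$. In (1), $Z$ becomes the sum $Z^{(r)}$ over $r$-state extensions, and $\ln(1+o_e)$ becomes $\ln(1+(r-1)o_e)$.

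For a pattern that uses only the states 0 and 1,

$$Z(x)\le Z^{(r)}(x)\le Z(x)\prod_e\bigl(1+(r-1)o_e\bigr).\tag{6}$$

The first inequality is clear. For the second, root the tree at a leaf. Given an $r$-state extension, give each node the state of its nearest ancestor, itself included, whose state is 0 or 1. Every change in this binary extension was a change in the original. The original is recovered from the binary extension, the other changed edges, and the new state on each of them. This proves (6).

Take $R$ divisible by $r-1$. Use the same nonconstant sites, but pad only to $k/(r-1)$ sites in all. Lemma 4.1(3) still holds, so an ML tree still has total length at most $M^{402}$. On a short tree, constant sites have $Z^{(r)}=1+O(\omega^2)$. By (6), replacing $Z^{(r)}$ by $Z$ at all other sites changes $\ell$ by $o(1)$. So Lemma 5.3 holds with the same $E_1$, and the rest of the proof is unchanged. The proof of Theorem 4.4 also applies, since there are only $r^n$ patterns.

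## 6 Concluding Remarks and Further Research

Under the stated hypotheses, edge lengths make ML strictly harder than MP as a function of the number of taxa. For weighted alignments the exponent rises from at most $O(n\log n)$ to $n^{2-o(1)}$. For explicit sequences of length at most $2^n$, the constant in $n^{cn}$ rises from at most 1 to at least $5/4$.

These are worst case results, and they need long sequences. The multiplicities in Theorem 5.11 have exponentially many digits. Theorem 5.12 works with length $2^{n^\gamma}$ for any fixed $\gamma>0$, but its gain vanishes as $\gamma\to0$. We do not know whether ML is harder than MP on sequences of polynomial length.

We have no reason to think that $5/4$ is optimal, since the construction uses only one continuous degree of freedom per four taxa. It would also be desirable to replace Hypothesis 3.3 by a direct reduction from MP on $n$ taxa to ML on $(1-\varepsilon)n$ taxa. Finally, the construction relies on very unequal edge lengths, and it does not apply under a molecular clock.
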